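# The exact range of the spectral ISS small-gain theorem for positive boundary control systems on Lebesgue spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider positive boundary control systems whose state space is an $L^r$-space, $r<\infty$, and whose boundary space is an $L^q$-space. Suppose that the uncoupled system is exponentially input-to-state stable (ISS) for inputs in $L^p$, that the coupling is positive with static gain of spectral radius less than one, and that the coupled system generates a $C_0$-semigroup. For $s\ge p$, we prove that these hypotheses guarantee exponential $L^s$-ISS of the coupled system in exactly four cases: $p=1$; $r=1$; $p\le q\le s$; and $p<s$ with $r\le\min\{q,s\}$. For all other exponents we construct a counterexample whose static gain is nilpotent and arbitrarily small. We also determine the exact range for analytic semigroups. In particular, with state and boundary space $\ell^2$, such a coupling can destroy classical ISS although both semigroups are positive, analytic and exponentially stable.

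## 1. Introduction

A small-gain theorem deduces the stability of a network from the stability of its parts and a condition on their coupling. For positive linear systems one hopes to test this condition on constant signals alone. El Gantouh, Zheng, Zhu and Li [8] formulated such a theorem for
$$\dot z=\tilde Az,\qquad Gz=Pz+u,$$
where $P$ may describe infinitely many boundary couplings. Their condition is that the static gain $PD_0$ has spectral radius less than one, where $D_0$ is the Dirichlet operator. Their conclusion is exponential $L^p$-ISS for every $p\in[1,\infty]$.

The result of [8] rests on an inverse resolvent estimate on the positive cone, which makes the control operator $L^1$-admissible. The related theorem in [7] also requires $L^1$-admissibility. This excludes all reflexive state spaces [7, Rem. 2.1]. It is therefore natural to replace the inverse estimate by the usual hypotheses of small-gain theory: ISS of the uncoupled system and well-posedness of the interconnection.

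Several results support such an extension. Admissibility survives admissible feedback in well-posed linear systems [16, 19], although that theory requires a bounded input-output map. Weis [17, 18] showed that on $L^p$-spaces the $L^p$-norm of a positive convolution is controlled by its static gain. Barbieri and Engel [5] proved generation theorems under the spectral condition for perturbations factorized through AL-spaces, AM-spaces or $\mathbb R^N$. Automatic limit-case admissibility of positive operators is studied in [1], and robustness of ISS under positive Desch–Schappacher perturbations in [6].

In the opposite direction, Arora and Wierzba [2, Sect. 4] showed that uniform bounds on scalar channels need not give a bounded input-output map. Such an example does not decide our question. We need a failure that is visible in the state, while the coupled system still generates a semigroup and the uncoupled system remains ISS.

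We determine how far the extension holds on Lebesgue spaces. There are two contributions.

1. We give four conditions on the exponents under which the small-gain theorem holds without an inverse estimate, assuming that the coupled system generates a semigroup (Theorem 3.1). The cases $p=1$ and $p\le q\le s$ follow from the ideas of [7, 8] and [17, 18], respectively. The other two appear to be new.
2. We show that this list is complete, and we obtain the complete list for analytic semigroups as well (Theorem 3.2). Depending on the exponents, the coupling can cost the endpoint $s=p$, an interval of exponents, or every exponent including $s=\infty$.

There are two constructions. In the first, short delay lines bring a pulse train into resonance with transport on a circle. In the second, a positive system of ordinary differential equations accumulates a loss over many time scales. Its underlying matrix is a one-sided version of Babenko's conditional basis [3]. Conditional bases have long been used for counterexamples on semigroups and admissibility [4, 13], and Fackler [10] used them to construct positive analytic semigroups without maximal regularity.

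Section 2 fixes the framework. The results are stated in Section 3 and proved in Section 4. Section 5 specializes them to two common network norms, and Appendix A contains two technical proofs.

**Notation.** Measure spaces are $\sigma$-finite. Lattices are real and are complexified for spectral purposes. We write $\operatorname{spr}$ for the spectral radius, $R(\lambda,A)=(\lambda-A)^{-1}$, and $p'$ for the conjugate exponent. For a function of time, $\|u\|_p$ is its Bochner $L^p$-norm. Inputs are extended by zero to $\mathbb R$. The space $C_b^\infty$ consists of smooth functions that are bounded together with all their derivatives. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants.

## 2. Preliminaries

### 2.1. Positive and analytic semigroups

We call a semigroup *stable* if it is uniformly exponentially stable. We use three known facts.

- If the generator of a positive semigroup on a Banach lattice has finite spectral bound, then this bound lies in its spectrum [9, Sect. VI.1].
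- For a positive semigroup on an $L^r$-space, $1\le r<\infty$, the growth bound equals the spectral bound [17].
- If $A$ is densely defined and $\|\lambda R(\lambda,A)\|\le M$ for $\operatorname{Re}\lambda>0$, then $A$ generates an analytic semigroup, bounded on $[0,\infty)$ by a constant depending only on $M$ [9, Sect. II.4].

### 2.2. Boundary control systems

Let $X,Y$ be Banach lattices and let $Z$ be a Banach space continuously embedded in $X$. Given $\tilde A\in\mathcal L(Z,X)$ and a surjective $\Gamma\in\mathcal L(Z,Y)$, consider
$$\dot z=\tilde Az,\qquad \Gamma z=u,\qquad z(0)=z_0. \tag{2.1}$$
Suppose that $A=\tilde A|_{\ker\Gamma}$ generates a stable $C_0$-semigroup $T$. For $\lambda\ge0$, the Dirichlet operator [11] is
$$D_\lambda=(\Gamma|_{\ker(\lambda-\tilde A)})^{-1}\in\mathcal L(Y,Z).$$
The control operator $B=(\lambda-A_{-1})D_\lambda$ is independent of $\lambda$ and maps into the extrapolation space $X_{-1}$.

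**Definition 2.1.** The pair $(\tilde A,\Gamma)$ is a *stable positive system* if, in addition, $T$ is positive and $D_\lambda\ge0$ for all $\lambda\ge0$.

For such a system, $D_\lambda=D_0-\lambda R(\lambda,A)D_0\le D_0$. For $u\in L^p(\mathbb R;Y)$ put
$$Su(t)=\int_0^\infty T_{-1}(\tau)Bu(t-\tau)\,d\tau .$$
The mild solution of (2.1) is $T(t)z_0+Su(t)$. Whenever $Su(t)\in X$, applying $\lambda R(\lambda,A)$ gives
$$Su(t)=\lim_{\lambda\to\infty}\int_0^\infty T(\tau)\lambda D_\lambda u(t-\tau)\,d\tau. \tag{2.2}$$
Thus $S$ preserves order. The input $e^{\lambda t}y$, $t\le0$, produces the state $D_\lambda y$ at time zero. Hence, for $\lambda\ge0$ and $Su(0)\in X$,
$$0\le u(t)\le e^{\lambda t}y\ \text{ for }t\le0\quad\Longrightarrow\quad 0\le Su(0)\le D_\lambda y. \tag{2.3}$$

If $u\in C_b^\infty(\mathbb R;Y)$, integration by parts shows that $Su\in C_b^\infty(\mathbb R;X)$ and
$$Su=D_0u+A^{-1}S\dot u. \tag{2.4}$$
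Therefore $Su\in C_b^\infty(\mathbb R;Z)$, and it solves $\dot z=\tilde Az$, $\Gamma z=u$ on $\mathbb R$. By stability it is the only solution in this class.

**Definition 2.2.** System (2.1) is *exponentially $L^p$-ISS* if there are $M,\omega,\gamma>0$ such that, for all $z_0\in X$ and $u\in L^p(\mathbb R_+;Y)$, the mild solution belongs to $C(\mathbb R_+;X)$ and
$$\|z(t)\|\le Me^{-\omega t}\|z_0\|+\gamma\|u\|_p,\qquad t\ge0.$$
Classical ISS corresponds to $p=\infty$.

A *test input* is a nonnegative function in $C_c^\infty((-\infty,0);Y)$. Set
$$\gamma_p(S)=\sup\{\|Su(0)\|:\ u\text{ is a test input},\ \|u\|_p\le1\}.$$

**Lemma 2.1.** *A stable positive system on an $L^r$-space, $r<\infty$, is exponentially $L^p$-ISS if and only if $\gamma_p(S)<\infty$. In that case $\gamma_s(S)<\infty$ for all $s\ge p$, and*
$$\|Su(t)\|\le\gamma_p(S)\|u\|_p,\qquad \|D_\lambda\|\le\gamma_p(S)\lambda^{-1/p}$$
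*for all $u\in L^p(\mathbb R;Y)$, $t\in\mathbb R$ and $\lambda>0$.*

The proof is in Appendix A.

## 3. Problem statement and main results

From now on,
$$1\le r<\infty,\qquad 1\le q\le\infty,\qquad 1\le p\le s\le\infty .$$
The state space $X$ is an $L^r$-space and the boundary space $Y$ is an $L^q$-space. For $G,P\in\mathcal L(Z,Y)$, consider
$$\dot z=\tilde Az,\qquad Gz=Pz+u,\qquad z(0)=z_0. \tag{3.1}$$
This is (2.1) with $\Gamma=G-P$. The symbols $A,T,D_\lambda,S$ refer to the uncoupled system $(\tilde A,G)$. We assume:

- **(B1)** $(\tilde A,G)$ is a stable positive system and is exponentially $L^p$-ISS.
- **(B2)** $P(Z\cap X_+)\subset Y_+$, and $H:=PD_0$ satisfies $\operatorname{spr}(H)<1$.
- **(B3)** $\mathcal A:=\tilde A|_{\ker(G-P)}$ generates a $C_0$-semigroup $\mathcal T$.

*For which exponents do these assumptions imply that (3.1) is exponentially $L^s$-ISS?*

**Theorem 3.1.** *Assume (B1)–(B3). Then $\mathcal T$ is positive and stable. System (3.1) is exponentially $L^s$-ISS in each of the following cases:*

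- *(i) $p=1$;*
- *(ii) $r=1$;*
- *(iii) $p\le q\le s$;*
- *(iv) $p<s$ and $r\le\min\{q,s\}$.*

*If $\mathcal T$ is analytic, then (iv) can be weakened to $p<s$.*

The second result shows that neither list can be enlarged.

**Theorem 3.2.** *Suppose that none of (i)–(iv) holds, and let $\varepsilon>0$. There is a system satisfying (B1)–(B3), with $Y=\ell^q$ and $X$ a separable $L^r$-space, such that*
$$H^2=0,\qquad \|H\|\le\varepsilon,\qquad \lim_{\lambda\to\infty}\|PD_\lambda\|=0, \tag{3.2}$$
*and (3.1) is not exponentially $L^s$-ISS. In fact, some smooth input $u\ge0$ with $\|u\|_s\le1$ produces an unbounded classical solution from $z_0=0$.*

*If $s=p$, one can take $X=\ell^r$ with both $T$ and $\mathcal T$ analytic. If $q=r$, the operator $\tilde A$ in these examples is closed in $X$.*

Consequently, for analytic semigroups the implication holds exactly when $p=1$, $r=1$, $p=q$ or $p<s$. For general semigroups and $p,r>1$, the answer is as follows.

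| Exponents | The $s\ge p$ for which $L^s$-ISS is guaranteed |
|---|---|
| $p=q$ | all $s\ge p$ |
| $p\ne q$ and $r\le\min\{p,q\}$ | exactly $s>p$ |
| $p<\min\{q,r\}$ | exactly $s\ge\min\{q,r\}$ |
| $q<\min\{p,r\}$ | none |

**Remark 3.1.** In [8], $\tilde A$ is closed and the input has the form $Ku$. Closed operators fit Section 2.2 by giving $Z$ the graph norm. Theorem 3.1 carries over to every bounded $K$, and Theorem 3.2 uses $K=I$. The last property in (3.2) implies the regularity assumption (A4) of [8]. Unlike [8], we assume generation of $\mathcal T$ and work only on Lebesgue spaces.

**Remark 3.2.** The inverse estimate of [8] is $\|R(\lambda,A)x\|\ge c\|x\|$ for $x\ge0$. It has to be read at a fixed $\lambda$, since the resolvent of a generator tends to zero. It is restrictive even on $L^1$. For the right shift on $L^1(0,1)$, $\lambda\ge0$ and $f=1_{[1-\delta,1]}$, we have $\|R(\lambda,A)f\|\le\delta\|f\|$. So it fails for transport with an outflow boundary, contrary to [8, Lem. A.1]. None of our proofs uses it.

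## 4. Proof of the main results

### 4.1. Proof of Theorem 3.1

Put $\kappa=\sum_{j\ge0}\|H^j\|<\infty$.

**Lemma 4.1.** *Under (B1)–(B3), $(\tilde A,G-P)$ is a stable positive system. Its Dirichlet operators are $\mathcal D_\lambda=D_\lambda(I-PD_\lambda)^{-1}$, and*
$$\|\mathcal D_\lambda\|\le\kappa\gamma_p(S)\lambda^{-1/p},\qquad\lambda>0. \tag{4.1}$$

*Proof.* For $\lambda\ge0$ we have $0\le PD_\lambda\le H$. Thus $(I-PD_\lambda)^{-1}$ is positive and has norm at most $\kappa$. Since $(G-P)D_\lambda=I-PD_\lambda$, the operator $G-P$ is surjective and its Dirichlet operator is $\mathcal D_\lambda$. Lemma 2.1 gives (4.1). Solving $(\lambda-\tilde A)z=f$, $Gz=Pz$ gives, without using (B3),
$$R(\lambda,\mathcal A)=R(\lambda,A)+\mathcal D_\lambda PR(\lambda,A)\ge0,\qquad\lambda\ge0. \tag{4.2}$$
Hence $\mathcal T$ is positive, and it is stable by the first two facts in Section 2.1. ∎

Let $\mathcal S$ be the solution operator of the coupled system. Fix $M,\omega>0$ such that both semigroups are bounded by $Me^{-\omega t}$. The next lemma isolates the argument used for positive convolutions in [14, 18].

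**Lemma 4.2.** *Let $1\le\rho<\infty$ and let $J$ be an open interval. Let $\mathcal G$ be the set of nonnegative $g\in C_c(J)$ with $\|g\|_{\rho'}\le1$.*

*(a) If $\rho\le q$ and $u$ is a test input, there is $y\in Y_+$ with $\|y\|\le\|u\|_\rho$ and $(g*u)(t)\le y$ for all $g\in\mathcal G$ and $t\in\mathbb R$.*

*(b) Let $E$ be an $L^\rho$-space and $w\in C(J;E_+)$. If $e\in E$ and $\int_Jgw\le e$ for all $g\in\mathcal G$, then $\|w\|_{L^\rho(J;E)}\le\|e\|$.*

*Proof.* For (a), define $y=(\int u(t)^\rho\,dt)^{1/\rho}$ pointwise and use the inequalities of Minkowski and Hölder. For (b), take the pointwise supremum over a countable subset of $\mathcal G$ that norms the nonnegative functions in $L^\rho(J)$. This gives $(\int_Jw^\rho)^{1/\rho}\le e$ almost everywhere. Now apply Fubini's theorem. ∎

*Proof of Theorem 3.1.* By Lemmas 2.1 and 4.1, it suffices to bound $\|\mathcal Su(0)\|$ for test inputs $u$. We use a smooth nonnegative partition of unity $(\varphi_k)_{k\in\mathbb Z}$ on $(-\infty,0)$, with $\varphi_k$ supported in $[-4\cdot2^k,-2^k]$.

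**Case (i).** By (4.1), $\|\lambda\mathcal D_\lambda\|\le\kappa\gamma_1(S)$. Formula (2.2) for the coupled system gives $\gamma_1(\mathcal S)\le M\kappa\gamma_1(S)$.

**Case (ii).** We may assume $p>1$. The norm of $X$ is now additive on $X_+$. For $t>0$, let $a(t)$ be the least constant such that
$$\|Su(0)\|\le a(t)\Big\|\int u\Big\|$$
for all test inputs supported in $(-\infty,-t]$. The function $a$ is nonincreasing.

*Step 1: $a\in L^{p'}(0,\infty)$.* Suppose first that $u$ is supported in $[-\tau-t/4,-\tau]$ with $\tau\ge t$. For $\vartheta\in[\tau-3t/4,\tau-t/2]$, the translate $u_\vartheta=u(\cdot-\vartheta)$ is supported in $[-t,-t/2]$, and $Su(0)=T(\vartheta)Su_\vartheta(0)$. Averaging over $\vartheta$ and using additivity of the norm, we obtain
$$\|Su(0)\|\le\frac{4M}{t}\Big\|S\Big(1_{[-t,-t/2]}\int u\Big)(0)\Big\|.$$
Both sides are additive in $u$. By a partition of unity, the inequality holds for every test input supported in $(-\infty,-t]$. Thus $a\le4Mb$, where
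$$b(t)=t^{-1}\sup\{\|S(1_{[-t,-t/2]}y)(0)\|:\ y\ge0,\ \|y\|\le1\}.$$
Apply Lemma 2.1 to finite sums $\sum_k\beta_k1_{[-2^k,-2^{k-1})}y_k$ with $\beta_k\ge0$, and take the supremum over the positive unit vectors $y_k$. Additivity gives
$$\sum_k2^kb(2^k)\beta_k\le\gamma_p(S)\,\|(2^{k/p}\beta_k)_k\|_{\ell^p}.$$
By duality, $\sum_k2^kb(2^k)^{p'}<\infty$. Since $a$ is nonincreasing, $a\in L^{p'}$.

*Step 2: passage to the coupled system.* Let $u_0=u$ be a test input supported in $(-\infty,-t]$. Put
$$\delta_j=\frac{t}{4(j+1)^2},\qquad t_0=-t,\qquad t_{j+1}=t_j+2\delta_j.$$
All $t_j$ are negative. Choose smooth $\chi_j:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,t_j+\delta_j]$ and to $0$ on $[t_{j+1},\infty)$. Define $u_{j+1}=\chi_jPSu_j$. Each $u_j$ is a test input supported in $(-\infty,t_j]$. By (2.4), $\int Su_j=D_0\int u_j$, with convergence in $Z$. Hence
$$0\le\int u_j\le H^j\int u. \tag{4.3}$$

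The function
$$w_j=Su_j+\mathcal S\big((1-\chi_j)PSu_j\big)\ge0$$
satisfies $\dot w_j=\tilde Aw_j$ and $(G-P)w_j=u_j-u_{j+1}$. By uniqueness, $w_j=\mathcal S(u_j-u_{j+1})$. At time $\theta=t_j+\delta_j$, causality gives $w_j(\theta)=Su_j(\theta)$. After this time, the input $u_j-u_{j+1}$ is nonpositive. Therefore
$$0\le w_j(0)\le\mathcal T(-\theta)Su_j(\theta).$$
Together with (4.3), this yields
$$\sum_{j\ge0}\|w_j(0)\|\le\tilde a(t)\|u\|_1,\qquad \tilde a(t):=M\sum_{j\ge0}\|H^j\|\,a\Big(\frac{t}{4(j+1)^2}\Big).$$
The numbers $\|H^j\|$ decay exponentially. By Step 1, the nonincreasing function $\tilde a$ belongs to $L^{p'}$, and in particular it is finite.

We have $\mathcal Su(0)=\sum_{j<n}w_j(0)+\mathcal Su_n(0)$. By additivity and (4.3),
$$\|R(0,\mathcal A)\mathcal Su_n(0)\|\le M\int\|\mathcal D_0u_n\|=M\Big\|\mathcal D_0\int u_n\Big\|\longrightarrow0.$$
Since $R(0,\mathcal A)$ is injective, $\mathcal Su(0)=\sum_jw_j(0)$. Thus $\|\mathcal Su(0)\|\le\tilde a(t)\|u\|_1$. Applying this to the pieces $\varphi_ku$ of an arbitrary test input gives
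$$\|\mathcal Su(0)\|\le\int_0^\infty\tilde a(\tau/4)\|u(-\tau)\|\,d\tau\lesssim\|u\|_p.$$

**Case (iii).** By Lemma 2.1 we may assume $p=q=s$. On $C_b^\infty(\mathbb R;Y)$, put $V=G\mathcal S=I+P\mathcal S$. This operator is positive and commutes with convolution by functions in $C_c(\mathbb R)$. Uniqueness gives $\mathcal S=SV$. By (2.3), $0\le u\le y$ implies
$$0\le Vu\le y+P\mathcal D_0y=(I-H)^{-1}y.$$
If $q=\infty$, take $y=\|u\|_\infty\mathbf 1$. If $q<\infty$, take $y$ from Lemma 4.2(a) with $\rho=q$ and $J=\mathbb R$. Then
$$\int g(\tau)Vu(-\tau)\,d\tau=V(g*u)(0)\le(I-H)^{-1}y,\qquad g\in\mathcal G,$$
so Lemma 4.2(b) applies. In both cases $\|Vu\|_q\le\kappa\|u\|_q$. Hence $\gamma_q(\mathcal S)\le\kappa\gamma_q(S)$.

**Case (iv).** Let $u$ be supported in $[-4t,-t]$. Take $y$ from Lemma 4.2(a) with $\rho=r$ and $J=(0,t)$. For $g\in\mathcal G$, the function $g*u$ vanishes before time $-4t$, so $(g*u)(\tau)\le e^4e^{\tau/t}y$. By (2.3),
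$$\int_0^tg(\tau)\mathcal Su(-\tau)\,d\tau\le e^4\mathcal D_{1/t}y.$$
Lemma 4.2(b) and (4.1) give $\|\mathcal Su\|_{L^r(-t,0;X)}\lesssim t^{1/p}\|u\|_r$. For $t/2\le\tau\le t$ we have $\mathcal Su(0)=\mathcal T(\tau)\mathcal Su(-\tau)$. Averaging over these $\tau$ and using $r\le s$, we find
$$\|\mathcal Su(0)\|\lesssim e^{-\omega t/2}t^{1/p-1/r}\|u\|_r\lesssim e^{-\omega t/2}t^{1/p-1/s}\|u\|_s,$$
with constants independent of $t$. Since $p<s$, the last coefficients are summable over $t=2^k$, $k\in\mathbb Z$. The partition $(\varphi_k)$ gives $\gamma_s(\mathcal S)<\infty$.

**The analytic case.** This is a standard estimate; see [15] for related criteria. The convolution kernel of $\mathcal S$ is $(\tau^{-1}-\mathcal A)\mathcal T(\tau)\mathcal D_{1/\tau}$. By analyticity and (4.1), its norm is $\lesssim e^{-\omega\tau/2}\tau^{-1+1/p}$. This function belongs to $L^{s'}(0,\infty)$ when $s>p$. ∎

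### 4.2. Proof of Theorem 3.2

Throughout this subsection $p,r>1$. Fix $p_0$ with $1<p_0<p$. We build the examples from systems with finitely many inputs and bounded input and output operators.

**Definition 4.1.** A *cell* $\Sigma=(A,B,C)$ consists of the generator $A$ of a positive semigroup on a separable $L^r$-space $E$, and positive bounded operators $B:\ell^q_d\to E$ and $C:E\to\ell^q_d$ with $d<\infty$. We require that $A+BC$ generates a stable semigroup and that
$$\|CA^{-1}B\|\le1,\qquad Ce^{tA}BC=0\quad(t\ge0).$$

Since $0\le e^{tA}\le e^{t(A+BC)}$, the operator $A$ is indeed invertible. The last condition makes the Dyson–Phillips series stop after its first-order term. Thus, for $0\le\epsilon\le1$,
$$e^{t(A+\epsilon BC)}=(1-\epsilon)e^{tA}+\epsilon e^{t(A+BC)},\qquad Ce^{t(A+\epsilon BC)}=Ce^{tA}. \tag{4.4}$$

Let $\gamma_p(\Sigma)$ be the norm of $u\mapsto\int_0^\infty e^{\tau A}Bu(-\tau)\,d\tau$ on $L^p$. Let $\hat\gamma_s(\Sigma)$ be the corresponding norm on $L^s$ with $A+BC$ in place of $A$. Both can be computed on test inputs. Put
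$$\nu(\Sigma)=\Big(\int_0^\infty\|Ce^{tA}\|^{p_0}dt\Big)^{1/p_0}.$$

We call a sequence of cells $\Sigma_j$ *critical* if, for some $M$ independent of $j$,
$$\|e^{t(A_j+B_jC_j)}\|\le Me^{-t},\qquad\gamma_p(\Sigma_j)\le1,\qquad\nu(\Sigma_j)\to0,\qquad\hat\gamma_s(\Sigma_j)\to\infty.$$
We call it *sectorial* if, moreover, the spaces $E_j$ are finite-dimensional and both $\|\lambda R(\lambda,A_j)\|$ and $\|\lambda R(\lambda,A_j+B_jC_j)\|$ are at most $M$ for $\operatorname{Re}\lambda>0$.

**Lemma 4.3.** *Given a critical sequence and $0<\varepsilon\le1$, there is a system with $Y=\ell^q$ and separable $X$ that satisfies (B1)–(B3), (3.2) and $\gamma_s(\mathcal S)=\infty$. If $q=r$, then $\tilde A$ is closed. If the sequence is sectorial, then $X=\ell^r$ and $T,\mathcal T$ are analytic.*

*Proof.* Pass to a subsequence with $\nu(\Sigma_j)\le2^{-j}$ and $\hat\gamma_s(\Sigma_j)\ge8^j$ for $j\ge1$. Put $\epsilon_j=\varepsilon2^{-j}$. Splitting $\int_0^\infty e^{tA_j}dt$ into unit intervals gives
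$$\|A_j^{-1}B_j\|\le2M,\qquad\|C_jA_j^{-1}\|\le2M\,2^{-j}. \tag{4.5}$$

Let $Y=\ell^q$ be the $\ell^q$-sum of the input spaces. To obtain a boundary system, we add a component that records the boundary value. Let $E_0=\ell^r(\mathbb N;\ell^r)$ and $A_0=\operatorname{diag}(-2^k)_{k\ge1}$. Choose a bounded, positive, injective diagonal map $\iota:\ell^q\to\ell^r$, with $\iota=I$ if $q=r$. Define
$$X=\Big(\bigoplus_{j\ge0}E_j\Big)_{\ell^r},\qquad A=\bigoplus_{j\ge0}A_j,\qquad Dy=\big((2^{-k}\iota y)_k,\ (-\epsilon_jA_j^{-1}B_jy_j)_{j\ge1}\big).$$
Then $D\in\mathcal L(Y,X)$. Its first component shows that $Dy\in\operatorname{dom}A$ only if $y=0$. Give $Z=\operatorname{dom}A\oplus DY$ the norm $\|x+Dy\|_Z=\|Ax\|+\|y\|$, and set
$$\tilde A(x+Dy)=Ax,\qquad G(x+Dy)=y,\qquad Pz=(C_jz_j)_{j\ge1}.$$
The operator $P$ is positive. It is bounded on $Z$ by (4.5) and $\|C_jA_j^{-1}B_j\|\le1$. In components,
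$$(\tilde Az)_{0,k}=-2^kz_{0,k}+\iota Gz,\qquad(\tilde Az)_j=A_jz_j+\epsilon_jB_j(Gz)_j. \tag{4.6}$$

It follows from (4.6) that $D_\lambda\ge0$ and
$$\gamma_p(S)\le\|\iota\|\sum_k2^{-k/p'}+\sum_j\epsilon_j<\infty.$$
This proves (B1). The operator $PD_\lambda$ is block diagonal with blocks $\epsilon_jC_jR(\lambda,A_j)B_j$. Each block has square zero, has norm at most $\epsilon_j$, and tends to zero as $\lambda\to\infty$. This proves (B2) and (3.2).

To prove (B3), let $f\in X$ and put $z_j(t)=e^{t(A_j+\epsilon_jB_jC_j)}f_j$ for $j\ge1$. By (4.4), the signal $v=(C_jz_j)_j$ satisfies $\|v\|_{p_0}\le\|f\|$. Define the remaining component by
$$\dot z_{0,k}=-2^kz_{0,k}+\iota v,\qquad z_{0,k}(0)=f_{0,k}.$$
Since $\sum_k2^{-k/p_0'}<\infty$, these formulas define a bounded $C_0$-semigroup on $X$. By (4.6), its Laplace transform agrees in every component with the solution of $(\lambda-\tilde A)z=f$, $Gz=Pz$, which exists by (4.2). Its generator is therefore $\mathcal A$.

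By (4.4) and positivity, the $j$th component gives
$$\gamma_s(\mathcal S)\ge\epsilon_j^2\hat\gamma_s(\Sigma_j)\ge\varepsilon^22^j\qquad\text{for every }j.$$

If $q=r$, then $D$ is bounded below. Convergence of $x_n+Dy_n$ and $Ax_n$ in $X$ then implies convergence of $x_n$ in $\operatorname{dom}A$ and of $y_n$ in $Y$. So $\tilde A$ is closed.

Finally, suppose that the sequence is sectorial, and let $\operatorname{Re}\lambda>0$. By (4.4), the diagonal blocks of $\lambda R(\lambda,A)$ and $\lambda R(\lambda,\mathcal A)$ are uniformly bounded. The only other term in $R(\lambda,\mathcal A)f$ is
$$\big((\lambda+2^k)^{-1}\iota\,(C_jR(\lambda,A_j)f_j)_j\big)_k.$$
The resolvent identity and Hölder's inequality give
$$\|C_jR(\lambda,A_j)\|\le(1+2M)\|C_jR(|\lambda|,A_j)\|\le(1+2M)2^{-j}|\lambda|^{-1/p_0'}.$$
Also $|\lambda+2^k|^{-1}\le|\lambda|^{-1/p_0}2^{-k/p_0'}$. The extra term therefore has norm $\lesssim|\lambda|^{-1}\|f\|$, and both semigroups are analytic. ∎

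The first construction consists of $n$ delay lines feeding one circle.

**Lemma 4.4.** *If $q<\min\{p,r\}$ or $s<\min\{q,r\}$, there is a critical sequence.*

*Proof.* In the first case put $\sigma=0$ and $m=\min\{p,r\}$. In the second put $\sigma=1$ and $m=\min\{q,r\}$. Fix $a\in(1/p,1/p_0)$. For $n\ge5$ and $0<h\le1/n$, set
$$\beta=\tfrac14n^{1/q-1/m},\qquad\theta=h^a.$$
Let $E$ be the $\ell^r$-sum of $n$ copies of $L^r(0,n+1)$ and one copy of $L^r(\mathbb R/n\mathbb Z)$, all with Lebesgue measure. For an input $(u,v)\in\ell^q_{2n}$, define $A$ and $B$ by
$$\begin{aligned}
\partial_tx_i&=-h^{-1}\partial_\xi x_i+\theta h^{-1}1_{[0,1]}u_i,\qquad x_i(t,0)=0,\quad1\le i\le n,\\
\partial_tz&=-h^{-1}\partial_\xi z-z+\beta\sum_{i=1}^n1_{[\sigma i,\sigma i+1]}v_i.
\end{aligned}$$
Intervals on the circle are understood modulo $n$. Put
$$C(x,z)=\Big(0,\ \Big(\theta^{-1}\int_i^{i+1}x_i\Big)_{i=1}^n\Big).$$
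Then $Ce^{tA}BC=0$. By the method of characteristics, the output of the $i$th line is
$$\int_0^1\!\!\int_0^1u_i\big(t-h(i+\xi-\eta)\big)\,d\xi\,d\eta. \tag{4.7}$$
In particular, $-CA^{-1}B(u,v)=(0,u)$.

*The lines.* Their semigroup is contractive and vanishes after time $(n+1)h\le2$. Let $c_n$ denote constants independent of $h$. The lines contribute at most $c_nh^{a-1/p}$ to $\gamma_p(\Sigma)$. Moreover, using variation of constants for the second bound,
$$\nu(\Sigma)\le c_nh^{1/p_0-a},\qquad\|e^{t(A+BC)}\|\le(1+c_nh^{1-a})e^{2-t}.$$
Choose $h=h(n)$ so that each of the three terms containing $c_n$ is at most $1/n$.

*The uncoupled circle.* We show that it contributes at most $1/2$ to $\gamma_p(\Sigma)$. If $\sigma=1$, the intervals $[i,i+1]$ are essentially disjoint. The input operator of the circle then has norm $\beta n^{1/m-1/q}=1/4$, which suffices.

If $\sigma=0$, put
$$w(\tau)=\sum_i|v_i(-\tau)|,\qquad k(\xi,\tau)=e^{-\tau}1_{[0,1]}(\xi-\tau/h).$$
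The indicator has period $nh\le1$ in $\tau$, and equals one on a set of measure $h$ in each period. Thus $\int_0^\infty k\,d\tau\le h/(1-e^{-nh})\le2/n$. Hölder's inequality gives
$$|z(0,\xi)|\le\beta(2/n)^{1/m'}f(\xi)^{1/m},\qquad f(\xi)=\int_0^\infty k(\xi,\tau)w(\tau)^m\,d\tau.$$
Since $m\le p$, both $\|f\|_{L^1}$ and $\|f\|_{L^\infty}$ are at most $\int e^{-\tau}w^m\le\|w\|_p^m$. Since $m\le r$, the same bound holds in $L^{r/m}$. Hence
$$\|z(0)\|_{L^r}\le\beta(2/n)^{1/m'}n^{1/q'}\|v\|_p\le\tfrac12\|v\|_p.$$
In both cases $\gamma_p(\Sigma)\le1$.

*The coupled circle.* Apply the external input $(u,0)$, where $u_i$ is the indicator of
$$\{t\in[-4,0]:\ t/h\in(\sigma-1)i+[-2,2]+n\mathbb Z\}.$$
By (4.7), the signal $v_i\ge0$ reaching the circle equals one whenever $t\in[-2,0]$ and $t/h\in\sigma i+[-1,1]+n\mathbb Z$.

Fix $\xi\in[0,1]$. The set of $\tau\in[0,2]$ with $\xi-\tau/h\in[\sigma i,\sigma i+1]+n\mathbb Z$ has measure at least $h\lfloor2/(nh)\rfloor\ge1/n$. On this set $v_i(-\tau)=1$. Summing over $i$ gives $z(0,\xi)\ge\beta e^{-2}$, so $\|z(0)\|_{L^r}\ge\beta e^{-2}$.

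If $\sigma=0$, at most five components of $u$ are nonzero at any time. Then $\|u\|_s\le20$, and
$$\hat\gamma_s(\Sigma)\gtrsim n^{1/q-1/m}\to\infty.$$
If $\sigma=1$, all components equal the indicator of one set of measure at most $20/n$. Then $\|u\|_s\le20n^{1/q-1/s}$, and
$$\hat\gamma_s(\Sigma)\gtrsim n^{1/s-1/m}\to\infty.\qquad∎$$

For the endpoint $s=p$, we first produce a loss in a single functional of the state.

**Lemma 4.5.** *Let $p\ne q$ and $\varrho>0$. There are a cell $(A_*,B_*,C_*)$ on a finite-dimensional $\ell^r$-space $E_*$ and a positive functional $c$ of norm one such that*
$$\|A_*+I\|\le\tfrac12,\qquad\|A_*+B_*C_*+I\|\le\tfrac12,$$
*and the functions $\phi(\tau)=ce^{\tau A_*}B_*$ and $\psi(\tau)=ce^{\tau(A_*+B_*C_*)}B_*$ satisfy $\|\psi\|_{p'}\ge\varrho\|\phi\|_{p'}>0$.*

*Proof.* Let $e_l(\tau)=e^{-\tau}\tau^{l-1}/(l-1)!$. These are probability densities with $e_l*e_{l'}=e_{l+l'}$. For every $\beta>0$, the chain
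$$\dot x_1=-x_1+\beta u,\qquad\dot x_k=-x_k+\tfrac12x_{k-1}\quad(2\le k\le l),$$
with output $2^{l-1}\beta^{-1}x_l$, has impulse response $e_l$.

Put $\sigma=0$ if $q<p$ and $\sigma=1$ if $q>p$. Let $n,K\in\mathbb N$. For each $i\le n$ take two chains:

- a first chain of length $iK$, with input $u_i$ and $\beta=1$;
- a second chain of length $(2n-\sigma i)K$, with input $v_i$ and $\beta=2^{-nK}$.

Let $C_*$ place the output of the $i$th first chain in the coordinate $v_i$. Let $c$ be the sum of the outputs of the second chains. This is a cell with static gain $(u,v)\mapsto(0,u)$. Both $A_*+I$ and $A_*+B_*C_*+I$ are direct sums of weighted shifts with weights at most $1/2$. As $\ell^{q'}_{2n}$-valued functions,
$$\phi=\big(0,(e_{(2n-\sigma i)K})_i\big),\qquad\psi\ge\big((e_{(2n+(1-\sigma)i)K})_i,0\big).$$

Stirling's formula gives $\|e_l\|_\infty\lesssim l^{-1/2}$. The density $e_l$ has mean and variance $l$, so Chebyshev's and Hölder's inequalities give $\|e_l\|_{p'}\asymp l^{-1/(2p)}$. For $nK\le l\le3nK$, its mass outside $[l-K/2,l+K/2]$ is at most $12n/K$. Since $p'<\infty$, this tail has relative $L^{p'}$-norm tending to zero as $K\to\infty$.

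Put $\eta=(nK)^{-1/(2p)}$, and take $K$ large compared with $n$. Among the densities above, a vector of $n$ equal ones has norm $\asymp n^{1/q'}\eta$. A vector of $n$ distinct ones has norm $\asymp n^{1/p'}\eta$, because their main parts have disjoint supports. For either value of $\sigma$, it follows that
$$\|\psi\|_{p'}/\|\phi\|_{p'}\gtrsim n^{|1/p-1/q|}.$$
Choose $n$ large and normalize $c$. ∎

We now turn this into a loss in the state norm, keeping the resolvent bounds uniform. Since $p,r>1$, we can fix $\alpha$ with
$$\max\{0,1/p-1/r\}<\alpha<1-1/r. \tag{4.8}$$
Write
$$1-(1-\zeta)^\alpha=\sum_{j\ge1}l_j\zeta^j,\qquad(1-\zeta)^{-\alpha}=\sum_{j\ge0}w_j\zeta^j.$$
These coefficients are positive, $\sum_jl_j=1$, $l_j\asymp j^{-1-\alpha}$ and $w_j\asymp(j+1)^{\alpha-1}$. Let $L=(l_{m-k})_{m>k}$ and $W=(w_{m-k})_{m\ge k}$ be the corresponding lower triangular $N\times N$ matrices. Then $W=(I-L)^{-1}$ and $\|L\|_{\ell^r\to\ell^r}\le1$. Let $Q_j$ be the projection onto the coordinates $m>j$. Lemma A.1 collects the estimates for these matrices that we need.

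**Lemma 4.6.** *If $s=p\ne q$, there is a sectorial critical sequence.*

*Proof.* Fix $\varrho$ and take the data of Lemma 4.5. For $N\in\mathbb N$ and $\Lambda\ge2$, put $\mu_m=\Lambda^m$. On the $\ell^r$-sum of $\ell^r_N(E_*)$ and $\ell^r_N$, consider
$$\begin{aligned}
\dot x_m&=\mu_mA_*x_m+\mu_m^{1/p'}B_*u_m,\\
\dot z_m&=\mu_{m+1}\big(-z_m+(Lz)_m+cx_m\big),\qquad1\le m\le N,
\end{aligned} \tag{4.9}$$
with output $C(x,z)=(\mu_m^{1/p}C_*x_m)_m$. The input space is the $\ell^q$-sum of $N$ copies of the previous one. This is a cell $\Sigma=(A,B,C)$, whose static gain is a direct sum of copies of the previous gain. Passing from $A$ to $A+BC$ replaces $A_*$ by $A_*+B_*C_*$ in (4.9). Both generators are triangular matrices with negative diagonal.

*Step 1: uniform resolvent bounds.* Let $\mathbf A$ be either generator, let $\operatorname{Re}\lambda>0$, and write $(x,z)=\lambda R(\lambda,\mathbf A)(f,g)$. Since $|\lambda+\mu_m|\ge\max\{|\lambda|,\mu_m\}$, a Neumann series gives
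$$\|x_m\|\le2\min\{1,|\lambda|/\mu_m\}\|f_m\|.$$
The equation for $z_m$ then gives
$$|z_m|\le\min\{1,\mu_{m+1}/|\lambda|\}\,(L|z|)_m+\eta_m,$$
where $\eta_m=\min\{1,|\lambda|/\mu_m\}(2\|f_m\|+|g_m|)$.

Let $j$ be the number of indices $m\le N$ with $\mu_{m+1}\le|\lambda|/2$. Put $z'=(I-Q_j)|z|$ and $z''=Q_j|z|$. Since $L$ is lower triangular, $z'\le\frac12Lz'+\eta$. Therefore $\|z'\|\le2\|\eta\|\lesssim\|(f,g)\|$. Moreover, $z''\le Lz''+Q_jLz'+Q_j\eta$, so
$$z''\le WQ_jL(I-Q_j)z'+WQ_j\eta.$$
For $m>j$, the definition of $j$ gives $\eta_m\lesssim2^{j-m}\|(f,g)\|$. Parts (b) and (c) of Lemma A.1 now bound both terms on the right. Hence
$$\|\lambda R(\lambda,\mathbf A)\|\le M_0,$$
where $M_0$ depends only on $\alpha$ and $r$.

By Section 2.1, $\|e^{t\mathbf A}\|\le M_1$ with $M_1$ depending only on $M_0$. Also $\|e^{t_0\mathbf A}\|\le1/2$ for some $t_0$. Thus $\|e^{t\mathbf A}\|\le2M_1e^{-\omega t}$ for some $\omega>0$, which may depend on the cell.

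*Step 2: the gains as $\Lambda\to\infty$, with $N$ fixed.* Solving the second equation in (4.9) successively and using $W=I+LW$, we obtain
$$z_m=\sum_{k\le m}w_{m-k}\,\pi_{mk}*(cx_k).$$
Here $\pi_{mk}$ is a convex combination of convolutions of distinct exponential densities with rates $\mu_i$, $i>k$. It is therefore a probability density with mean at most $2/\mu_{k+1}$.

In the uncoupled cell, the kernel from $u_k$ to $cx_k$ is $\phi_k(\tau)=\mu_k^{1/p'}\phi(\mu_k\tau)$. This dilation preserves the $L^{p'}$-norm. In the time variable $\mu_k\tau$, the density $\pi_{mk}$ has mean at most $2/\Lambda$, so it is an approximate identity. With the disjoint intervals $I_k=[\Lambda^{-k-1/2},\Lambda^{-k+1/2})$, and since $p'<\infty$, it follows that
$$\|\pi_{mk}*\phi_k-1_{I_k}\phi_k\|_{p'}\to0.$$

By Hölder's inequality, the map
$$u\longmapsto\Big(\int_{I_k}\phi_k(\tau)u_k(-\tau)\,d\tau\Big)_{k=1}^N$$
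sends the unit ball of $L^p$ into the ball of $\ell^p_N$ of radius $\|1_{I_0}\phi\|_{p'}$. The image is dense in that ball, as one sees by taking each $u_k(-\cdot)$ supported in $I_k$. Consequently, the norm of $u\mapsto z(0)$ tends to $\|\phi\|_{p'}\|W\|_{\ell^p\to\ell^r}$. For the coupled cell it tends to $\|\psi\|_{p'}\|W\|_{\ell^p\to\ell^r}$.

The kernel from $u_k$ to $x_k$ has norm at most $\|B_*\|\mu_k^{1/p'}e^{-\mu_k\tau/2}$. The same localization to $I_k$ bounds the upper limit of the norm of $u\mapsto x(0)$ by
$$2\|B_*\|N^{\max\{0,1/r-1/p\}}.$$
By Lemma A.1(a) and (4.8), this is at most $\|\phi\|_{p'}\|W\|_{\ell^p\to\ell^r}$ when $N$ is large. Fix such an $N$, and then take $\Lambda$ large. We obtain
$$\hat\gamma_p(\Sigma)\ge\frac{\varrho}{6}\,\gamma_p(\Sigma).$$

*Step 3: normalization.* Put $\gamma=\gamma_p(\Sigma)>0$. For $\mu>0$, replace the cell by
$$(\mu A,\ \gamma^{-1}\mu^{1/p'}B,\ \gamma\mu^{1/p}C).$$
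This preserves the static gain and the resolvent bound $M_0$. The new cell has $\gamma_p=1$ and $\hat\gamma_p\ge\varrho/6$. Its decay rate is $\mu\omega$, and $\nu$ is multiplied by $\gamma\mu^{1/p-1/p_0}$. Since $p_0<p$, a large $\mu$ makes the decay rate at least one and $\nu\le1/\varrho$. Letting $\varrho\to\infty$ gives the required sequence. ∎

*Proof of Theorem 3.2.* We may assume $\varepsilon\le1$. Since (i)–(iii) fail, we have $p,r>1$, and either $q<p$ or $s<q$. In particular $p\ne q$.

If $s=p$, apply Lemmas 4.6 and 4.3. If $s>p$, the failure of (iv) gives $r>\min\{q,s\}$. Then $q<\min\{p,r\}$ or $s<\min\{q,r\}$, and we apply Lemmas 4.4 and 4.3.

In both cases $\gamma_s(\mathcal S)=\infty$. Choose test inputs $u_j$ with $\|u_j\|_s\le2^{-j}$ and $\|\mathcal Su_j(0)\|\ge j$. Translate them into disjoint intervals in $(0,\infty)$ that tend to infinity, and add them. The sum is smooth, nonnegative and has $L^s$-norm at most one. By causality and positivity, the corresponding classical solution is unbounded. ∎

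## 5. Application: networks in energy and mass norms

We first take both the state and the boundary values in Hilbert lattices, so that $q=r=2$.

**Corollary 5.1.** *Let $X$ and $Y$ be $L^2$-spaces, and assume (B1)–(B3).*

*(a) If $1<p\le2$, then (3.1) is exponentially $L^2$-ISS. For each $s\in[p,2)$, $L^s$-ISS can fail.*

*(b) If $2<p<\infty$, then (3.1) is exponentially $L^s$-ISS for every $s>p$, but $L^p$-ISS can fail.*

*(c) If $p=\infty$, a bounded input can produce an unbounded solution of (3.1).*

*All counterexamples can be chosen to satisfy (3.2) with $\tilde A$ closed. In (b) and (c), one can take $X=Y=\ell^2$ with both semigroups analytic.*

Next we measure boundary values by their total mass, as for the junction fluxes in [8]. This is the case $q=1$ of the two theorems.

**Corollary 5.2.** *Let $Y$ be an $L^1$-space, let $p>1$, and assume (B1)–(B3). If $r=1$, then (3.1) is exponentially $L^p$-ISS. For every $1<r<\infty$, it can fail to be even $L^\infty$-ISS.*

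**Remark 5.1.** Every loss described here requires infinitely many couplings. If $Y=\mathbb R^n$, we may use the equivalent $\ell^p$-norm on $Y$. Theorem 3.1(iii) then gives exponential $L^p$-ISS under (B1)–(B3), for all $p$ and all $r<\infty$.

## Appendix A. Technical lemmas

*Proof of Lemma 2.1.* Necessity of $\gamma:=\gamma_p(S)<\infty$ follows from time invariance. Conversely, suppose $\gamma<\infty$.

If $p<\infty$, test inputs are dense in the positive cone of $L^p(-\infty,0;Y)$. Hence $Su(t)\in X$ and $\|Su(t)\|\le\gamma\|u\|_p$ for $u\ge0$. The inequality $|Su|\le S|u|$ extends this to all $u$. Continuity of $Su$ follows from continuity of translations in $L^p$.

Let $p=\infty$; related limit-case arguments appear in [1]. Take $u\ge0$ with $\|u\|_\infty\le1$, supported in an open interval $J\subset(-\infty,0)$. If $u$ has finitely many values, then $u\le y$ for some $y\in Y_+$. Cutting off and mollifying gives test inputs $u_n\le y$, supported in $J$, with $\|u_n\|_\infty\le1$ and $u_n\to u$ almost everywhere. The vectors $Su_n(0)$ converge to $Su(0)$ in $X_{-1}$ and lie in the weakly compact order interval $[0,D_0y]$. Thus $Su(0)\in X_+$ and
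$$\|Su(0)\|\le\sup_n\|Su_n(0)\|\le\gamma.$$
Monotone convergence in $L^r$ extends this to countably valued $u$. Uniform approximation extends it to all $u\ge0$, and $|Su|\le S|u|$ to signed inputs. The argument also shows that the gain for inputs supported in $J$ can be computed on test inputs supported in $J$.

This gain tends to zero for $J=(-t,0)$ as $t\downarrow0$. Otherwise there would be $\delta>0$ and disjointly supported test inputs $u_j$ with $\|u_j\|_\infty\le1$ and $\|Su_j(0)\|\ge\delta$. Positivity would give
$$\gamma^r\ge\Big\|\sum_{j\le n}Su_j(0)\Big\|^r\ge n\delta^r\qquad\text{for all }n,$$
which is impossible. Thus $B$ is zero-class $L^\infty$-admissible. By [12, Prop. 2.5], this implies that mild solutions are continuous in $X$. So the system is exponentially ISS.

For any $p$, the input $e^{\lambda t}y$, $t\le0$, gives the bound on $D_\lambda$. Splitting an input into unit intervals gives $\gamma_s(S)\le\gamma\sum_{k\ge0}\|T(k)\|$ for $s\ge p$. ∎

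**Lemma A.1.** *Under (4.8), the following estimates hold with constants independent of $N$ and $j$.*

*(a) $\|W\|_{\ell^p\to\ell^r}\gtrsim N^{\alpha+1/r-1/p}$.*

*(b) Every column of $W$ has $\ell^r$-norm $\lesssim1$.*

*(c) $\|WQ_jL(I-Q_j)\|_{\ell^r\to\ell^r}\lesssim1$.*

*Proof.* For (a), apply $W$ to the vector of ones. The $m$th entry of the image is $\asymp m^\alpha$. Part (b) follows from $(1-\alpha)r>1$.

For (c), the $(m,k)$ entry vanishes unless $k\le j<m$. With $a=m-j$ and $b=j+1-k$, it equals
$$\sum_{i=0}^{a-1}w_{a-1-i}\,l_{b+i}.$$
If $a\le b$, this is $\lesssim a^\alpha b^{-1-\alpha}$. If $a>b$, the terms with $i<a/2$ contribute $\lesssim a^{\alpha-1}b^{-\alpha}$. The remaining terms contribute $\lesssim a^{-1}\le a^{\alpha-1}b^{-\alpha}$. In all cases the entry is bounded by a constant times
$$\mathcal K(a,b)=\frac{(a/b)^\alpha}{\max\{a,b\}}.$$
Since $0<\alpha<1/r'$, splitting each sum at $a=b$ gives
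$$\sum_{b\ge1}\mathcal K(a,b)b^{-1/r}\lesssim a^{-1/r},\qquad\sum_{a\ge1}\mathcal K(a,b)a^{-1/r'}\lesssim b^{-1/r'}.$$
Schur's test with weight $a^{-1/(rr')}$ shows that $\mathcal K$ is bounded on $\ell^r$. ∎
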